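# Characterizing the anomaly-free systems that stay in reasonable order under stationary inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known method for detecting anomalies in a control system sorts the outputs by the inputs and monitors their total variation, divided by $n^{1/p}$. The method presupposes that this index stays bounded while the system is healthy. For every $p>1$ and every continuous input distribution, we determine exactly which Borel transfer functions guarantee this under all stationary inputs. Boundedness in probability is equivalent to a Nikolskii smoothness condition. Boundedness along the observed trajectory is equivalent to a strictly stronger condition, obtained by moving a supremum inside an integral, and it automatically yields a false-alarm bound that is uniform in time. We also find the sharp requirement on the mixing rate and the output tail under which the weaker condition suffices for trajectories. For bounded outputs it reads $\sum_k k^{p-2}\alpha(k)<\infty$.

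## 1 Introduction

An anomaly detector is useful only if it stays quiet while the monitored system works properly. Sun, Yang and Zitikis (2020), building on Gribkova and Zitikis (2018a,b), proposed a detector for systems whose inputs $X_t$ form a stationary time series. When there are no anomalies, the outputs are $Y_t^0=h_0(X_t)$, and one of the two monitored indices becomes
$$
B^0_{n,p}=\frac1{n^{1/p}}\sum_{t=2}^n\big|h_0(X_{t:n})-h_0(X_{t-1:n})\big|,
$$
where $X_{1:n}\le\dots\le X_{n:n}$ are the ordered inputs. The method starts from the premise that $B^0_{n,p}=O_{\mathbb P}(1)$, a property called $p$-reasonable order.

An operator, however, watches a single trajectory $n\mapsto B^0_{n,p}$. A sequence that is bounded in probability may still cross every fixed alarm level with probability one. We therefore ask which healthy systems keep the trajectory bounded, and how the answer depends on the memory of the inputs.

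We know of no earlier treatment of this question, and even for boundedness in probability only sufficient conditions seem to be available. Gribkova and Zitikis (2018b) treat $p=2$ under a bounded-derivative assumption, and observe that Hölder continuity of order $1/2$ suffices for equally spaced inputs. Sun et al. (2020, Theorem 5.1) combine a moment condition on the inputs with Lipschitz continuity of $h_0$, or with integrability of a power of its derivative. Their proof reduces the problem to the sample range, whose behaviour under arbitrary dependence is classical (Lai and Robbins, 1976; Gascuel and Caraux, 1992).

Neighbouring work addresses different problems. Sums of the same form underlie the correlation coefficient of Chatterjee (2021), whose limit theory for independent observations is developed in general form by Kroll (2024). Gao, Hou and Lin (2026) bound nearest-neighbour distances from a fixed point under mixing. The largest variation of a function on $n$ freely chosen points is measured by the modulus of variation (Chanturiya, 1974; Esslamzadeh et al., 2020), which takes no account of an input distribution.

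We give necessary and sufficient conditions for both kinds of boundedness. The central result, Theorem 5.1, says that trajectories are bounded under all stationary inputs exactly when the $p$-th power of the variation has an integrable additive majorant. Theorem 6.2 locates the mixing rate at which the two kinds of boundedness separate.

Several ingredients are borrowed. The link between moduli of smoothness and approximation by functions of bounded variation is classical (DeVore and Lorentz, 1993). Lemma A.3 is a form of the duality behind truncated variation (Łochowski and Ghomrasni, 2015). The construction of the majorant is modelled on duality for marginal problems (Kellerer, 1984). The integral in Theorem 6.2 is the one in the Marcinkiewicz–Zygmund strong law of Rio (1995), which concerns partial sums and $p<2$. For related rate conditions and counterexamples for partial sums, see Berbee (1987) and Doukhan, Massart and Rio (1994).

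Section 2 fixes notation, and Section 3 illustrates the results. Section 4 deals with boundedness in probability. Sections 5 and 6 deal with trajectories, first for arbitrary stationary inputs and then for mixing ones. Section 7 summarizes the findings. The proofs are collected in Appendix A.

## 2 Preliminaries: notation and two conditions

Fix $p>1$, a continuous cdf $F$, and a Borel function $h_0$. An *input sequence* is a strictly stationary sequence $(X_t)_{t\in\mathbb Z}$ with marginal cdf $F$. The variables $U_t=F(X_t)$ are uniform, and $X_t=F^{-1}(U_t)$ almost surely. We can therefore work with $U_t$ and
$$
g=h_0\circ F^{-1}:(0,1)\to\mathbb R .
$$
Every Borel $g$, and every stationary sequence with uniform marginals, arises in this way.

For a finite set $S=\{u_1<\dots<u_m\}\subset(0,1)$, put
$$
V(f;S)=\sum_{i=2}^m|f(u_i)-f(u_{i-1})|,\qquad \operatorname{TV}(f)=\sup_S V(f;S).
$$
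Then $B^0_{n,p}=n^{-1/p}V_n$, where $V_n=V(g;\{U_1,\dots,U_n\})$. Enlarging $S$ cannot decrease $V(f;S)$, so $V_n$ is non-decreasing. For every $f$, the triangle inequality gives
$$
V(g;S)\le \operatorname{TV}(f)+2\sum_{u\in S}|g(u)-f(u)|. \tag{2.1}
$$

**Definition 2.1.** As in Sun et al. (2020), the system is *in $p$-reasonable order* if $B^0_{n,p}=O_{\mathbb P}(1)$. We say that it is *pathwise in $p$-reasonable order* if $\sup_n B^0_{n,p}<\infty$ almost surely.

**Question 2.1.** For which $g$, and under which inputs, do these two properties hold?

The answers involve two conditions. Let $\mathbb D=\{1,2,4,\dots\}$. Each condition requires the existence of functions $f_v$, $v\in\mathbb D$, with $\operatorname{TV}(f_v)\le v$ and, respectively,
$$
\sup_{v\in\mathbb D}\int_0^1 v^{p-1}|g(u)-f_v(u)|\,du<\infty, \tag{W$_p$}
$$
$$
\int_0^1\sup_{v\in\mathbb D} v^{p-1}|g(u)-f_v(u)|\,du<\infty. \tag{S$_p$}
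$$

**Note 2.1.** Under either condition $\sup|f_v|=O(v)$, so $|g-f_v|\ge(|g|-Cv)_+$. Hence (W$_p$) implies $\mathbb P(|Y_1^0|>y)=O(y^{-p})$, and (S$_p$) implies $\mathbb E|Y_1^0|^p<\infty$. For monotone $g$ the converses hold, as we see by clamping $g$ to $[-v/2,v/2]$. The two conditions thus extend weak and strong $p$-th moments to oscillating systems.

We write $|A|$ for Lebesgue measure. The coefficients $\alpha(k)$, $\beta(k)$ and $\rho(k)$ compare $(U_t)_{t\le0}$ with $(U_t)_{t\ge k}$. They are, in this order, the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over past events $A$ and future events $B$, the total variation distance of the joint law from the product law, and the maximal correlation. Recall that $\alpha(k)\le\beta(k)$.

## 3 An illustration

Let $h_0(x)=\sin x$, and let the inputs be Pareto, with $\mathbb P(X_t>x)=x^{-\gamma}$ for $x\ge1$. Theorem 5.1 of Sun et al. (2020) gives reasonable order when $1\le p<\gamma$. The true critical exponent is $p=1+\gamma$, and at this exponent the following statements hold:

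1. $\sup_n\mathbb E B^0_{n,p}<\infty$ for every input sequence.
2. $\sup_n B^0_{n,p}<\infty$ almost surely whenever $\sum_k k^{\gamma-1}\alpha(k)<\infty$.
3. $\sup_n B^0_{n,p}=\infty$ almost surely for some $\beta$-mixing input sequence without ties.

When $\gamma=1$, these statements concern $B^0_{n,2}$, the index that Sun et al. (2020) use in their data analyses. A healthy system with a bounded analytic transfer function can therefore be in reasonable order and yet trigger every fixed alarm level. We verify the statements at the end of Appendix A.

## 4 Reasonable order in probability

No condition on $g$ can be necessary unless the inputs explore their range. The following requirement is a quantitative relative of the temperate dependence of Sun et al. (2020), with Borel sets in place of half-lines.

**Definition 4.1.** An input sequence is *uniformly temperate* if there is $M<\infty$ such that
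$$
\mathbb P(U_1\notin A,\dots,U_n\notin A)\le 1/4\qquad\text{whenever } n|A|\ge M .
$$

Every input sequence with $\sum_k\rho(k)<\infty$ has this property. This follows from Chebyshev's inequality and the bound
$$
\operatorname{Var}\Big(\sum_{t=1}^n\mathbf 1_{A_t}(U_t)\Big)\le\Big(1+2\sum_{k\ge1}\rho(k)\Big)\sum_{t=1}^n|A_t| . \tag{4.1}
$$
Examples are iid inputs and causal Gaussian ARMA inputs, for which $\rho(k)$ decays geometrically (Kolmogorov and Rozanov, 1960; Mokkadem, 1988).

The integral modulus of continuity is
$$
\omega(g,\delta)=\sup_{0<\eta\le\min(\delta,1)}\int_0^{1-\eta}|g(u+\eta)-g(u)|\,du .
$$

**Theorem 4.1.** *The following statements are equivalent:*

(i) *Condition (W$_p$) holds.*

(ii) *The function $g$ is integrable and $\omega(g,\delta)=O(\delta^{1-1/p})$, that is, $g$ belongs to the Nikolskii space $B^{1-1/p}_{1,\infty}(0,1)$.*

(iii) *$\sup_n\mathbb E B^0_{n,p}<\infty$ for every input sequence.*

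(iv) *The system is in $p$-reasonable order for at least one uniformly temperate input sequence.*

In particular, a system that is in reasonable order under independent inputs remains so under every form of dependence.

Let $p^*$ be the supremum of those $r>1$ for which (W$_r$) holds, with $p^*=1$ if there are none. This number is the critical exponent for a large class of inputs, which contains all the ARMA inputs with iid absolutely continuous noise considered by Sun et al. (2020).

**Corollary 4.1.** *If $1<p<p^*$, then $B^0_{n,p}\to0$ almost surely for every input sequence. If $p>p^*$ and $\alpha(k)$ decays faster than every power of $k$, then the system is not in $p$-reasonable order.*

## 5 Pathwise order: arbitrary stationary inputs

For trajectories, it is no longer enough to check independent inputs. The next theorem is our main result.

**Theorem 5.1.** *The following statements are equivalent:*

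(i) *Condition (S$_p$) holds.*

(ii) *There is an integrable Borel function $G:(0,1)\to[0,\infty]$ such that*
$$
V(g;S)^p\le\sum_{u\in S}G(u)\qquad\text{for every finite } S\subset(0,1). \tag{5.1}
$$

(iii) *The system is pathwise in $p$-reasonable order for every input sequence.*

(iv) *$\mathbb P(\sup_nB^0_{n,p}<\infty)>0$ for every $\beta$-mixing input sequence without ties.*

*If they hold, then for every input sequence and every $\lambda>0$,*
$$
\mathbb P\Big(\sup_{n\ge1}B^0_{n,p}>\lambda\Big)\le\frac1{\lambda^p}\int_0^1G(u)\,du. \tag{5.2}
$$

There are thus only two possibilities. Either a single alarm level keeps the probability of ever raising a false alarm below a prescribed value for all stationary inputs, or some $\beta$-mixing input sequence exceeds every level almost surely. This automatic improvement from finiteness to a weak-type inequality resembles the maximal principle of Stein (1961).

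**Note 5.1.** The hypotheses of Sun et al. (2020, Theorem 5.1) provide $\theta\in[1,p]$ such that $\mathbb E|X_1|^{p/\theta}<\infty$ and the variation of $h_0$ over $[x,y]$ is at most $C(y-x)^{1/\theta}$. Then (5.1) holds with a multiple of $|F^{-1}|^{p/\theta}$. All the systems covered there are consequently pathwise in order and satisfy (5.2).

**Note 5.2.** The size of $\omega(g,\delta)$ does not decide (S$_p$). By Hölder's inequality, every function that is Hölder continuous of order $1-1/p$ satisfies (5.1) with a constant $G$. This includes Weierstrass functions whose modulus is of exact order $\delta^{1-1/p}$. The system of Section 3 has modulus $O(\delta^{1-1/p})$ and fails (S$_p$).

## 6 Pathwise order: mixing inputs

We now ask how much mixing makes (W$_p$) sufficient for pathwise order. The first answer covers iid inputs and the Gaussian ARMA model in the experiment of Sun et al. (2020).

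**Theorem 6.1.** *Let the inputs satisfy $\sum_k\rho(k)<\infty$. The system is pathwise in $p$-reasonable order if and only if (W$_p$) holds and $\mathbb E|Y_1^0|^p<\infty$.*

Under strong mixing, the rate has to be weighed against the output tail. Let $1=a_0\ge a_1\ge\cdots$ tend to $0$, and put
$$
a^{-1}(u)=\min\{k:a_k\le u\},\qquad 0<u<1 .
$$
For a random variable $\xi$, let $Q_\xi(u)=\inf\{y\ge0:\mathbb P(|\xi|>y)\le u\}$. For a function $f$ on $(0,1)$, write $Q_f=Q_{f(U_1)}$.

**Theorem 6.2.** *Let $Q:(0,1)\to[1,\infty)$ be non-increasing, and consider the condition*
$$
\int_0^1\big(a^{-1}(u)\big)^{p-1}Q(u)^p\,du<\infty. \tag{6.1}
$$

(a) *Suppose that (6.1) holds. Then every $g$ that satisfies (W$_p$) and $Q_g\le Q$ is pathwise in $p$-reasonable order for every input sequence with $\alpha(k)\le a_k$, $k\ge1$.*

(b) *Suppose that (6.1) fails. Then there are a function $g$ that satisfies (W$_p$) and $Q_g\le Q$, and an input sequence without ties with $\beta(k)\le a_k$, $k\ge1$, such that $\sup_nB^0_{n,p}=\infty$ almost surely.*

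No regularity beyond monotonicity is required of $a_k$ or $Q$. For bounded outputs, condition (6.1) becomes
$$
\sum_{k\ge1}k^{p-2}a_k<\infty .
$$
For geometric rates and $Q=1+Q_g$, it holds when $\mathbb E\big[|Y_1^0|^p(\log^+|Y_1^0|)^{p-1}\big]<\infty$.

## 7 A summary and open directions

The table lists the necessary and sufficient conditions that answer Question 2.1.

| Inputs | In $p$-reasonable order | Pathwise in $p$-reasonable order |
|---|---|---|
| Any one sequence with $\sum_k\rho(k)<\infty$ | (W$_p$) | (W$_p$) and $Y_1^0\in L^p$ |
| All stationary sequences | (W$_p$) | (S$_p$) |

Condition (6.1) says precisely which mixing rates and output tails allow us to pass from the first kind of order to the second.

Theorem 6.2 is sharp over the class of systems with a given tail bound. We do not know the slowest admissible mixing rate for an individual system that satisfies (W$_p$) but not (S$_p$). Multivariate inputs are another natural direction, since Lemmas A.2 and A.3 rely on the order of the real line.

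## Appendix A: Lemmas and proofs

The letter $C$ denotes finite constants that do not depend on $n$ or $\delta$. Since $\omega(f,\delta)\le\delta\operatorname{TV}(f)$, any two functions $f$ and $\tilde f$ satisfy
$$
\omega(\tilde f,\delta)\le2\|\tilde f-f\|_1+\delta\operatorname{TV}(f). \tag{A.1}
$$
For integrable $g$, let $g_n$ be the step function obtained by averaging $g$ over each of $n$ equal subintervals of $(0,1)$. Put $r_n=|g-g_n|$.

Theorem 4.1 rests on two lemmas, the first of which is classical.

**Lemma A.1.** *Statements (i) and (ii) of Theorem 4.1 are equivalent. They imply that, for some $K$ and all $n$,*
$$
\operatorname{TV}(g_n)\le Kn^{1/p},\qquad n\|r_n\|_1\le Kn^{1/p}. \tag{A.2}
$$

*Proof.* Assume (i). Then $g$ is integrable, and (A.1) with $f=f_v$ and $v$ of order $\delta^{-1/p}$ gives (ii).

Assume (ii). Integrating $|g(u)-g(u')|$ over pairs of points in the same subinterval, and then over pairs in adjacent subintervals, gives
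$$
\|r_n\|_1\le2\omega(g,1/n),\qquad \operatorname{TV}(g_n)\le2n\,\omega(g,2/n).
$$
This proves (A.2). Finally, (A.2) yields (i) if we take $f_v=g_n$ with $n=\lfloor(v/K)^p\rfloor$ for $v\ge K$, and $f_v=0$ otherwise. ∎

**Lemma A.2.** *Let $1\le\kappa<p$. Suppose that there are integers $n(\delta)=O(\delta^{-\kappa})$ such that, for all small $\delta$, each Borel set of measure at least $\delta$ is visited by $U_1,\dots,U_{n(\delta)}$ with probability at least $3/4$. If $B^0_{n,p}=O_{\mathbb P}(1)$, then $g$ is integrable and $\omega(g,\delta)=O(\delta^{1-\kappa/p})$.*

*Proof.* Take a small $\delta<1/2$ and $n=n(\delta)$. By assumption, there is $w\le C\delta^{-\kappa/p}$ such that the event $E=\{V_n\le w\}$ has probability at least $3/4$. For real $y$, put
$$
A_y=\{g>y\},\qquad N_y=V(\mathbf 1_{A_y};\{U_1,\dots,U_n\}).
$$
Since $V_n=\int N_y\,dy$, we have
$$
\int\mathbb E(N_y\mathbf 1_E)\,dy\le w. \tag{A.3}
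$$

Let $z$ be the quantile function of $g(U_1)$, and fix $y\in(z(\delta),z(1-\delta))$. Both $A_y$ and its complement have measure at least $\delta$. Moving from left to right, cut $(0,1)$ as soon as the current interval contains measure at least $\delta$ of each of the two sets. This produces $L\ge1$ complete intervals and possibly one remainder.

For each complete interval, the probability that $E$ occurs and the sample visits both parts of the interval is at least $1/4$. In that case the interval contributes at least $1$ to $N_y$. Hence
$$
1\le L\le4\,\mathbb E(N_y\mathbf 1_E). \tag{A.4}
$$

In every interval, including the remainder, one of the two sets has measure at most $\delta$. So there is a $\{0,1\}$-valued $f$, constant on each interval, with $\|\mathbf 1_{A_y}-f\|_1\le2L\delta$ and $\operatorname{TV}(f)\le L$. By (A.1) and (A.4),
$$
\omega(\mathbf 1_{A_y},\delta)\le5L\delta\le20\,\delta\,\mathbb E(N_y\mathbf 1_E). \tag{A.5}
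$$

Let $g^\delta$ be $g$ clamped to $[z(\delta),z(1-\delta)]$, so that $g^\delta=z(\delta)+\int_{z(\delta)}^{z(1-\delta)}\mathbf 1_{A_y}\,dy$. Integrating the outer inequalities in (A.4) and (A.5) over $y$, and using (A.3), we obtain
$$
z(1-\delta)-z(\delta)\le4w,\qquad \omega(g^\delta,\delta)\le20\,\delta w .
$$
The first bound holds for every small $\delta$, and therefore
$$
\|g-g^\delta\|_1\le\int_0^\delta\big(z(1-u)-z(u)\big)\,du\le C\delta^{1-\kappa/p}.
$$
The lemma follows from $\omega(g,\delta)\le\omega(g^\delta,\delta)+2\|g-g^\delta\|_1$. ∎

*Proof of Theorem 4.1.* Lemma A.1 gives (i)⇔(ii). Under these statements, (2.1) and (A.2) give
$$
V_n\le Kn^{1/p}+2\sum_{t=1}^nr_n(U_t), \tag{A.6}
$$
so $\mathbb EB^0_{n,p}\le3K$. This is (iii). Statement (iii) implies (iv) because iid inputs are uniformly temperate. Statement (iv) implies (ii) by Lemma A.2 with $\kappa=1$ and $n(\delta)=\lceil M/\delta\rceil$. ∎

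*Proof of Corollary 4.1.* If $p<p^*$, then $\mathbb EV_n=O(n^{1/r})$ for some $r>p$. Hence $\sum_{n\in\mathbb D}\mathbb EB^0_{n,p}<\infty$, and the monotonicity of $V_n$ gives the first claim.

If $p>p^*$, choose $\kappa>1$ with $p/\kappa>p^*$. Induction on $N$, as in the proof of Theorem 7.2 of Sun et al. (2020), shows that
$$
\mathbb P(U_k\notin A,\,U_{2k}\notin A,\dots,U_{Nk}\notin A)\le(1-|A|)^N+\alpha(k)/|A| .
$$
Take $k=\lceil\delta^{1-\kappa}\rceil$ and $N=\lceil3/\delta\rceil$. For $|A|\ge\delta$, the right-hand side is at most $e^{-3}+o(1)$ as $\delta\to0$. If the system were in $p$-reasonable order, Lemmas A.2 and A.1 would give (W$_{p/\kappa}$), contrary to the definition of $p^*$. ∎

The next lemma converts an additive majorant into approximating functions.

**Lemma A.3.** *Let $v>0$, and let $c:(0,1)\to[0,\infty]$ be finite almost everywhere. If $V(g;S)\le v+\sum_{u\in S}c(u)$ for all finite $S$, then there is $f$ with $\operatorname{TV}(f)\le v$ and $|g-f|\le c$.*

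*Proof.* Let $T=\{u_1<\dots<u_m\}$ be a subset of $\{c<\infty\}$. By the minimax theorem for bilinear forms, the minimum of $V(f;T)$ subject to $|f-g|\le c$ on $T$ equals the maximum of
$$
\Psi(\sigma)=\sum_{i=1}^{m-1}\sigma_i\big(g(u_{i+1})-g(u_i)\big)-\sum_{i=1}^m|\sigma_i-\sigma_{i-1}|\,c(u_i)
$$
over $\sigma_1,\dots,\sigma_{m-1}\in[-1,1]$, where $\sigma_0=\sigma_m=0$.

Put $\sigma_i^\theta=\operatorname{sgn}(\sigma_i)\mathbf 1\{|\sigma_i|>\theta\}$. This is a non-decreasing function of $\sigma_i$, and its integral over $\theta\in(0,1)$ is $\sigma_i$. Hence $\Psi(\sigma)=\int_0^1\Psi(\sigma^\theta)\,d\theta$, and it suffices to consider $\sigma_i\in\{-1,0,1\}$.

For such $\sigma$, let $S=\{u_i:\sigma_i\ne\sigma_{i-1}\}$. The first sum in $\Psi$ telescopes between consecutive points of $S$, so it is at most $V(g;S)$. The second sum is at least $\sum_{u\in S}c(u)$. Thus $\Psi(\sigma)\le v$.

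Tychonoff's theorem now gives a function $f$ on $\{c<\infty\}$ with $|g-f|\le c$ and variation at most $v$. This set is dense, and we extend $f$ to the remaining points by limits from the right. The extension does not increase the variation. ∎

*Proof of Theorem 5.1.*

**(i)⇒(ii).** Let $H=\sup_vv^{p-1}|g-f_v|$. Given a non-empty $S$, put $s=\sum_{u\in S}(1+H(u))$, which we may assume finite. Choose $v\in\mathbb D$ with $s^{1/p}\le v<2s^{1/p}$. By (2.1),
$$
V(g;S)\le v+2v^{1-p}s\le4s^{1/p}.
$$
So (5.1) holds with $G=4^p(1+H)$.

**(ii)⇒(i).** Every $x\ge0$ satisfies $x\le v+v^{1-p}x^p$. Hence Lemma A.3 applies with $c=v^{1-p}G$. It gives $f_v$ with $\operatorname{TV}(f_v)\le v$ and $v^{p-1}|g-f_v|\le G$.

**(ii)⇒(iii)⇒(iv).** By (5.1), $(B^0_{n,p})^p\le n^{-1}\sum_{t\le n}G(U_t)$. The maximal ergodic inequality gives (5.2), and hence (iii). Statement (iv) follows at once.

**(iv)⇒(ii).** We consider a sequence of finite linear programs. If their values are bounded, the dual solutions produce $G$. If they are unbounded, the primal solutions produce inputs that contradict (iv).

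*Step 1: the programs.* For $k\ge1$, partition $(0,1)$ according to the dyadic interval of length $2^{-k}$ containing $u$ and the value of $\lfloor2^k\max(-k,\min(g(u),k))\rfloor$. There are finitely many classes, and we call those of positive measure *cells*.

For a non-empty family $\mathcal S$ of cells, let $\phi(\mathcal S)$ be the infimum of $V(g;S)^p$ over sets $S$ consisting of one point from each cell of $\mathcal S$. Define
$$
L_k=\max\Big\{\sum_{\mathcal S}\pi_{\mathcal S}\,\phi(\mathcal S):\ \pi_{\mathcal S}\ge0,\ \sum_{\mathcal S\ni A}\pi_{\mathcal S}\le|A|\text{ for every cell }A\Big\}.
$$
By linear programming duality, there is $G_k\ge0$, constant on each cell, such that
$$
\int_0^1G_k=L_k,\qquad\sum_{A\in\mathcal S}G_k|_A\ge\phi(\mathcal S)\quad\text{for all }\mathcal S. \tag{A.7}
$$

*Step 2: bounded values.* Suppose that $\sup_kL_k<\infty$. By the theorem of Komlós (1967), an $L^1$-bounded sequence has a subsequence whose arithmetic means converge almost everywhere to an integrable function. Let $G$ be such a limit for $(G_k)$. Set $G=\infty$ on a Borel null set containing the points of non-convergence and the null classes of all the partitions.

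If $S$ meets this null set, then (5.1) is trivial. Otherwise, for all large $k$, the points of $S$ lie in cells belonging to different dyadic intervals, and $g$ varies by at most $2^{-k}$ on each of these cells. By (A.7),
$$
\liminf_{k\to\infty}\sum_{u\in S}G_k(u)\ge V(g;S)^p .
$$
Passing to the arithmetic means proves (5.1).

*Step 3: unbounded values.* Suppose that $L_{k_j}\ge2^j$ for $j\ge1$. Multiply an optimal solution of the $k_j$-th program by $2^{-j-1}$, and list all the resulting families of positive weight, over all $j$. We obtain families $\mathcal S_i$ and weights $\pi_i>0$, $i\ge1$, such that
$$
d(u):=\sum_{i\ge1}\pi_i\sum_{A\in\mathcal S_i}\frac{\mathbf 1_A(u)}{|A|}\le\frac12,\qquad\sum_{i\ge1}\pi_i\,\phi(\mathcal S_i)=\infty. \tag{A.8}
$$
Let $m_i$ be the number of cells in $\mathcal S_i$. Put $m_0=1$ and $\pi_0=\int_0^1(1-d)$. Then $\sum_{i\ge0}\pi_im_i=1$.

Consider the Markov chain on the pairs $(i,l)$ with $i\ge0$ and $1\le l\le m_i$. It moves from $(i,l)$ to $(i,l+1)$ when $l<m_i$, and from $(i,m_i)$ to $(j,1)$ with probability proportional to $\pi_j$. The chain is irreducible, and it is aperiodic because $(0,1)$ can follow itself. Its stationary law gives mass $\pi_i$ to each $(i,l)$. The stationary chain is therefore $\beta$-mixing (Bradley, 2005, Theorem 3.2).

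Given the chain, draw the $U_t$ independently. In state $(i,l)$ with $i\ge1$, use the uniform law on the $l$-th cell of $\mathcal S_i$. In state $(0,1)$, use the density $(1-d)/\pi_0$. The sequence $(U_t)$ is stationary and $\beta$-mixing, it has no ties, and its marginal density is $d+(1-d)=1$.

Call a passage from $(i,1)$ to $(i,m_i)$ a block of type $i$. The types of the successive blocks that start after time $0$ are iid, and the mean block length is finite. Hence the end time $n_j$ of the $j$-th block is $O(j)$ almost surely.

Let $\Phi_j=\phi(\mathcal S_i)$ if the $j$-th block has type $i\ge1$, and $\Phi_j=0$ otherwise. Then $V_{n_j}^p\ge\Phi_j$, and $\mathbb E\Phi_1=\infty$ by (A.8). The second Borel–Cantelli lemma gives $\limsup_j\Phi_j/j=\infty$ almost surely. So $\sup_nB^0_{n,p}=\infty$ almost surely, which contradicts (iv). ∎

The two theorems of Section 6 share the following preparation.

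**Lemma A.4.** *Assume (W$_p$), $Q_g\le Q$ and (6.1). Write $\lambda=n^{1/p}$, and define*
$$
\bar Q(u)=\frac2u\int_0^uQ,\qquad R=a^{-1}\bar Q,\qquad D_n=\frac n\lambda\int_0^1\min(1,R/\lambda)^p\,\bar Q\,du .
$$
*Then $Q_{r_n}\le\bar Q$. Moreover, the system is pathwise in $p$-reasonable order if, for some constant $K'$ and all large $n$,*
$$
\mathbb P\Big(\sum_{t=1}^nr_n(U_t)>K'\lambda\Big)\le CD_n. \tag{A.9}
$$

*Proof.* Let $|A|=u$. The step function $(\mathbf 1_A)_n$ takes values in $[0,1]$ and has integral $u$. Hence
$$
\int_A|g_n|\le\int_0^1|g|\,(\mathbf 1_A)_n\le\int_0^uQ_g .
$$
The same bound holds for $\int_A|g|$. Therefore $uQ_{r_n}(u)\le\sup_{|A|=u}\int_Ar_n\le u\bar Q(u)$.

The function $w=(a^{-1})^{1-1/p}$ is non-increasing, so $w(u)\bar Q(u)\le\frac2u\int_0^uwQ$. Hardy's inequality and (6.1) give $\int R^{p-1}\bar Q=\int(w\bar Q)^p<\infty$.

As $n$ runs over $\mathbb D$, the numbers $\lambda$ form a geometric sequence, and $n/\lambda=\lambda^{p-1}$. Summing separately over $\lambda\le R$ and $\lambda>R$, we get
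$$
\sum_{n\in\mathbb D}D_n\le C\int_0^1R^{p-1}\bar Q<\infty .
$$
By (A.9), (A.6) and the Borel–Cantelli lemma, $V_n=O(n^{1/p})$ almost surely along $\mathbb D$. The monotonicity of $V_n$ extends this to all $n$. ∎

*Proof of Theorem 6.1.* Suppose that the system is pathwise in order. Then (W$_p$) holds by Theorem 4.1. If $\mathbb E|Y_1^0|^p=\infty$, then $\sum_t\mathbb P(|Y_t^0|^p>ct)=\infty$ for every $c>0$. By (4.1) and Chebyshev's inequality, infinitely many of these events occur almost surely. This is impossible, because $V_t\ge|Y_t^0-Y_1^0|$.

For the converse, we use the Rosenthal inequality of Shao (1995, Theorem 1.1). If $q\ge2$ and $\sum_j\rho(2^j)^{2/q}<\infty$, then bounded variables $\xi_t=f(U_t)$ satisfy
$$
\mathbb E\Big|\sum_{t=1}^n(\xi_t-\mathbb E\xi_t)\Big|^q\le C\big((n\mathbb E\xi_1^2)^{q/2}+n\mathbb E|\xi_1|^q\big), \tag{A.10}
$$
where $C$ depends only on $q$ and $\rho(\cdot)$. The series converges here, because $\rho$ is monotone and summable and so $\rho(k)=O(1/k)$.

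Apply Lemma A.4 with $Q=1+Q_g$ and $a_k=0$ for $k\ge1$, so that $R=\bar Q$. (The lemma itself makes no mixing assumption.) Put $\xi_t=\min(1,r_n(U_t)/\lambda)$. Then
$$
n\mathbb E\xi_1\le K,\qquad n\mathbb P\big(r_n(U_1)>\lambda\big)\le n\mathbb E\xi_1^{2p}\le n\mathbb E\xi_1^{p+1}\le D_n .
$$
Hölder's inequality gives $(n\mathbb E\xi_1^2)^p\le K^{p-1}D_n$. By (A.10) with $q=2p$, we have $\mathbb P(\sum_{t\le n}\xi_t>K+1)\le CD_n$. Hence (A.9) holds with $K'=K+1$. ∎

*Proof of Theorem 6.2(a).* We use three standard inequalities.

- *Covariance* (Rio, 2017, Theorem 1.1). If $\alpha$ is the strong-mixing coefficient between $\xi$ and $\xi'$, then $|\operatorname{Cov}(\xi,\xi')|\le4\int_0^\alpha Q_\xi Q_{\xi'}$.
- *Coupling* (Rio, 2017, Lemma 5.2). Let $0\le Z\le L$, and let $\alpha$ be the coefficient between $Z$ and a $\sigma$-algebra $\mathcal A$. From $\mathcal A$, $Z$ and an independent uniform variable, one can construct $Z^*$ that is distributed as $Z$, is independent of $\mathcal A$, and satisfies $\mathbb E|Z-Z^*|\le2L\alpha$.
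- *Bennett's inequality* (Bennett, 1962). A sum of independent centred variables, each at most $\lambda$, with total variance at most $s^2$, exceeds $x>0$ with probability at most $(es^2/(x\lambda))^{x/\lambda}$.

We verify (A.9) in the notation of Lemma A.4. We may assume that $R$ is unbounded. Indeed, otherwise $a^{-1}$ is bounded, and adding $u^{-1/(2p)}$ to $Q$ preserves (6.1).

The function $R$ is non-increasing and right-continuous. For large $n$, the number $u_n=\inf\{u:R(u)\le\lambda\}$ therefore lies in $(0,1)$ and satisfies $R(u_n)\le\lambda$. Put $m=a^{-1}(u_n)$ and $T=\bar Q(u_n)$. Since $R>\lambda$ on $(0,u_n)$,
$$
m\le mT\le\lambda,\qquad\alpha(m)\le u_n,\qquad\frac n\lambda u_nT\le\frac n\lambda\int_0^{u_n}\bar Q\le D_n. \tag{A.11}
$$
Let $\xi_t=\min(r_n(U_t),T)$. Since $\int(r_n-T)_+\le\int_0^{u_n}\bar Q$, Markov's inequality gives
$$
\mathbb P\Big(\sum_{t\le n}\big(r_n(U_t)-\xi_t\big)>\lambda\Big)\le D_n. \tag{A.12}
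$$

Let $Z_1,\dots,Z_N$ be the sums of $\xi_t$ over consecutive blocks of length $m$, where $N=\lceil n/m\rceil\le2n/m$. Then
$$
0\le Z_i\le mT\le\lambda,\qquad\sum_{t\le n}\xi_t\le\sum_iZ_i,\qquad\sum_i\mathbb EZ_i\le2K\lambda .
$$
Apply the coupling successively to the odd blocks, and separately to the even ones. This gives copies $Z_i^*$, independent within each parity class, with $\mathbb E|Z_i-Z_i^*|\le2mT\alpha(m)$. By (A.11),
$$
\mathbb P\Big(\sum_i|Z_i-Z_i^*|>\lambda\Big)\le4D_n. \tag{A.13}
$$

We have $\min(a^{-1},m)\,Q_{\xi_1}\le\min(R,\lambda)$ and $Q_{\xi_1}\le Q_{r_n}$. The covariance inequality therefore yields
$$
s^2:=\sum_i\operatorname{Var}Z_i\le16n\int_0^1\min(a^{-1},m)\,Q_{\xi_1}^2\le16n\int_0^1\min(R,\lambda)\,Q_{r_n}.
$$
By (A.2), the measure $(n/\lambda)Q_{r_n}(u)\,du$ has mass at most $K$. Hölder's inequality for this measure, followed by $Q_{r_n}\le\bar Q$, gives
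$$
(s^2/\lambda^2)^p\le16^pK^{p-1}D_n .
$$
By Bennett's inequality with $x=p\lambda$, the centred sum of the $Z_i^*$ in either parity class exceeds $p\lambda$ with probability at most $CD_n$. Together with (A.12) and (A.13), this proves (A.9) with $K'=2K+2p+2$. ∎

*Proof of Theorem 6.2(b).*

*Step 1: the system.* In this proof, put $R=a^{-1}Q\ge1$. Let $J_i'$ be the interior of the interval $\{2^i\le R<2^{i+1}\}$. We use only those $i\ge0$ for which $J_i'$ is non-empty.

Let $m_i$ and $q_i$ be the infima of $a^{-1}$ and $Q$ on $J_i'$. Both are limits at the right endpoint. Hence $2^i\le m_iq_i\le2^{i+1}$, and $Q\le2q_i$ on $J_i'$. The integers $m_i$ are non-decreasing in $i$.

Since (6.1) fails, $\sum_i|J_i'|q_i2^{i(p-1)}=\infty$. Choose intervals $J_i\subset J_i'$ of length $\ell_i=\min(|J_i'|,\,q_i^{-1}2^{-i(p-1)})$. Then
$$
\ell_iq_i\le2^{-i(p-1)},\qquad\sum_i\ell_iq_i2^{i(p-1)}=\infty. \tag{A.14}
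$$
Split $J_i$ into $m_i$ equal periods. Let $g=q_i$ on the first half of each period, and let $g=0$ everywhere else.

Since $0\le g\le Q$, we have $Q_g\le Q$. The function that equals $g$ on $\bigcup_{i\le j}J_i$ and vanishes elsewhere has variation at most $2^{j+3}$. By (A.14), its $L^1$ distance from $g$ is at most $C2^{-j(p-1)}$. So (W$_p$) holds.

*Step 2: the inputs.* Let $\tau_t$ be iid with $\mathbb P(\tau_t=i)=\pi_i:=\ell_i/(2m_i)$, the remaining mass being placed at $-1$. Put $m_{-1}=1$. We think of time $s$ as starting a burst of type $\tau_s$ and length $m_{\tau_s}$, and we let
$$
M_t=\max\{\tau_s:\ s\le t<s+m_{\tau_s}\}
$$
be the largest type active at time $t$. It is finite almost surely, because $\sum_i\pi_im_i\le1/2$. Moreover, $\mathbb P(M_t=i)\le\ell_i/2$ for $i\ge0$.

Using an independent iid sequence of auxiliary variables, draw $U_t$ uniformly from $J_i$ when $M_t=i\ge0$. When $M_t=-1$, draw it from the density proportional to $1-\sum_i\mathbb P(M_0=i)\mathbf 1_{J_i}/\ell_i$. The sequence $(U_t)$ is stationary and ergodic, has uniform marginals, and has no ties.

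Fix $k\ge1$, and recompute $(U_t)_{t\ge k}$ ignoring the bursts started at times $s\le0$. The recomputed sequence is independent of $(U_t)_{t\le0}$. It differs from the original with probability at most
$$
\sum_i\pi_i(m_i-k)_+\le\frac12\sum_{i:\,m_i>k}\ell_i\le\frac{a_k}2,
$$
because $m_i>k$ implies $J_i\subset(0,a_k)$. The triangle inequality for total variation distance now gives $\beta(k)\le a_k$.

*Step 3: divergence.* By (A.14) and $1/m_i\ge q_i2^{-i-1}$, we have $\mathbb E2^{p\tau_1}=\infty$. Hence, for each $c\ge1$, the stopping time
$$
t_c=\min\{t\ge2:2^{p\tau_t}\ge ct\}
$$
is finite almost surely. Write $i=\tau_{t_c}$, so that $2^{pi}\ge c$. Put $\varepsilon_c=\sum_{j:\,2^{pj}\ge c}\pi_jm_j$, which tends to $0$ as $c\to\infty$.

The burst started at $t_c$ can be interrupted only by a burst of larger type. There are three cases.

- Bursts started at times $2\le s<t_c$ have smaller type.
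- A burst of larger type started at $s\le1$ must be active at time $1$ in order to interfere. This has probability at most $\varepsilon_c$.
- Given the types up to time $t_c$, a burst of larger type starts in $(t_c,t_c+m_i)$ with probability at most $m_i\sum_{j>i}\pi_j\le\varepsilon_c$.

So, with probability at least $1-2\varepsilon_c$, we have $M_t=i$ for all $t_c\le t<t_c+m_i$. Condition on a realization of $(\tau_t)$ in this event, and put $n=t_c+m_i$.

If $m_i\ge2$, the burst places exactly one point in each half of a given period with probability $\frac14(1-1/m_i)^{m_i-1}>\frac1{12}$. Hence, with probability at least $1/24$, this happens in at least $m_i/24$ periods, and then $V_n\ge m_iq_i/24$. If $m_i=1$, then $g(U_1)=0$ and $g(U_{t_c})=q_i$ with probability at least $1/4$. In both cases, $V_n\ge2^i/24$ with probability at least $1/24$.

Also $n\le2^{pi}/c+2^{i+1}\le3\cdot2^{pi}c^{1/p-1}$. It follows that
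$$
\mathbb P\Big(\sup_n(B^0_{n,p})^p\ge\frac{c^{1-1/p}}{3\cdot24^p}\Big)\ge\frac{1-2\varepsilon_c}{24}.
$$
Letting $c\to\infty$ gives $\mathbb P(\sup_nB^0_{n,p}=\infty)\ge1/24$.

Finally, $V_n'=V(g;\{U_2,\dots,U_n\})$ satisfies $V_n'\le V_n\le3V_n'+2|g(U_1)-g(U_2)|$. The event $\{\sup_nB^0_{n,p}=\infty\}$ is therefore shift invariant, and by ergodicity it has probability one. ∎

*Verification of the statements in Section 3.* We work on the scale of $x$, with $p=1+\gamma$. The functions $f_v(x)=\sin(\min(x,v))$ have variation at most $v$ on $[1,\infty)$, and
$$
\mathbb E|\sin X_1-f_v(X_1)|\le2v^{1-p}.
$$
So (W$_p$) holds. Statements 1 and 2 follow from Theorems 4.1 and 6.2(a).

Suppose that $G$ satisfies (5.1). For $k\in\mathbb D$, choose one point uniformly from each of the intervals $[\pi j+\pi/6,\,\pi j+5\pi/6]$, $2k\le j<4k$. The variation of the sine on these points is at least $2k-1\ge k$. Taking expectations in (5.1) gives
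$$
\int_{2\pi k}^{4\pi k}G(x)\,dx\ge k^p .
$$
The input density is $\gamma x^{-p}$, so each of these disjoint ranges contributes at least $\gamma(4\pi)^{-p}$ to $\mathbb EG(X_1)$. Hence $G$ is not integrable, and Step 3 of the proof of Theorem 5.1 gives statement 3. Statements 1 and 3, together with Corollary 4.1, show that $p^*=1+\gamma$. ∎

## References

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* 57, 33–45.

Berbee, H. (1987). Convergence rates in the strong law for bounded mixing sequences. *Probab. Theory Related Fields* 74, 255–270.

Bradley, R.C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* 2, 107–144.

Chanturiya, Z.A. (1974). The modulus of variation of a function and its application in the theory of Fourier series. *Soviet Math. Dokl.* 15, 67–71.

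Chatterjee, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.* 116, 2009–2022.

DeVore, R.A. and Lorentz, G.G. (1993). *Constructive Approximation.* Springer.

Doukhan, P., Massart, P. and Rio, E. (1994). The functional central limit theorem for strongly mixing processes. *Ann. Inst. H. Poincaré Probab. Statist.* 30, 63–82.

Esslamzadeh, G.H., Moazami Goodarzi, M., Hormozi, M. and Lind, M. (2020). The modulus of $p$-variation and its applications. arXiv:2011.07411.

Gao, Y., Hou, Y. and Lin, Z. (2026). Nearest-neighbor radii under dependent sampling. arXiv:2605.14343.

Gascuel, O. and Caraux, G. (1992). Bounds on expectations of order statistics via extremal dependences. *Statist. Probab. Lett.* 15, 143–148.

Gribkova, N. and Zitikis, R. (2018a). Assessing transfer functions in control systems. arXiv:1805.10633.

Gribkova, N. and Zitikis, R. (2018b). Detecting intrusions in control systems: a rule of thumb, its justification and illustrations. arXiv:1806.06295.

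Kellerer, H.G. (1984). Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete* 67, 399–432.

Kolmogorov, A.N. and Rozanov, Yu.A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 204–208.

Komlós, J. (1967). A generalization of a problem of Steinhaus. *Acta Math. Acad. Sci. Hungar.* 18, 217–229.

Kroll, M. (2024). Extension of process convergence with application to Chatterjee's rank correlation. arXiv:2408.11547 (revised 2026).

Lai, T.L. and Robbins, H. (1976). Maximally dependent random variables. *Proc. Natl. Acad. Sci. USA* 73, 286–288.

Łochowski, R.M. and Ghomrasni, R. (2015). The play operator, the truncated variation and the generalisation of the Jordan decomposition. *Math. Methods Appl. Sci.* 38, 403–419.

Mokkadem, A. (1988). Mixing properties of ARMA processes. *Stochastic Process. Appl.* 29, 309–315.

Rio, E. (1995). A maximal inequality and dependent Marcinkiewicz–Zygmund strong laws. *Ann. Probab.* 23, 918–937.

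Rio, E. (2017). *Asymptotic Theory of Weakly Dependent Random Processes.* Springer.

Shao, Q.-M. (1995). Maximal inequalities for partial sums of $\rho$-mixing sequences. *Ann. Probab.* 23, 948–965.

Stein, E.M. (1961). On limits of sequences of operators. *Ann. of Math.* 74, 140–170.

Sun, N., Yang, C. and Zitikis, R. (2020). Detecting systematic anomalies affecting systems when inputs are stationary time series. arXiv:2011.10195.
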